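# Robust Revenue Versus Competitive Ratio in Online Assortment Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the competitive ratio a firm can retain while nearly maximizing worst-case revenue in online assortment. Wang et al. (2026) learn nearly robust-optimal policies and observe that they also perform well on fixed arrival sequences. We show that this cannot be guaranteed: every robust-optimal policy can have a competitive ratio arbitrarily close to zero. If each product has at least $k$ units and the firm must secure a fraction $1-\delta$ of the robust optimum, the best attainable ratio is
$$\Theta\Big(\min\Big\{\sqrt{k\delta},\ \frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Big\}\Big).$$
The leading constant is one for large inventories. The square-root term disappears if the adversary is oblivious. With large inventories and the same customer types in every period, the best ratio is $(1+o(1))/\log_2\ln(1/\delta)$. The hard instances use multinomial logit choice, and the matching policies pay for deviations from a robust plan out of gains already secured.

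## 1. Introduction

A retailer with limited stock must decide what to show each customer before it learns who comes next. Two worst-case criteria are available for this problem. The *competitive ratio* compares revenue on each fixed arrival sequence with what could be earned if that sequence were known. Inventory balancing attains a ratio of at least $1/2$ on every instance (Golrezaei et al. 2014). *Robust revenue* is the expected revenue a policy guarantees on a given instance when an adversary chooses customer types in response to the remaining inventory.

Wang et al. (2026) give a learning method whose robust revenue approaches the optimum as its temperature and estimation errors vanish. Their tabular policies reach $99.9\%$ of that optimum. Their policies also have a higher competitive ratio than the baselines in five of six comparisons, including all three assortment comparisons. They conclude that robustness is inexpensive under exogenous arrivals.

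This raises two questions. The first is whether a competitive guarantee can be added to the robust one, by their method or any other. The second is how much robust revenue must be released to obtain a given ratio. Our contributions are as follows.

**Limits on every policy.** On an instance with $n+1$ products, every robust-optimal policy has a ratio of at most about $2/n$ (Proposition 1). With 33 products, securing $99.9\%$ of the robust optimum can force the ratio below $1/8$. The ratio can also vanish when the type set is the same in every period, as it is in the experiments of Wang et al.

**A matching policy.** We construct a policy that leaves a robust plan only for much more profitable sales, under inventory caps that grow in phases. It matches the impossibility bound up to an absolute constant for all inventory levels and all losses $\delta\le1/16$. For large inventories it also matches the leading constant (Theorem 1).

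**The role of the adversary.** Inventory information is responsible for the square-root term (Proposition 3). With stationary type sets and large inventories, the loss needed for ratio $\gamma$ is doubly exponentially small in $1/\gamma$, and we again identify the leading constant (Theorem 2).

### 1.1. Literature

**Robust revenue management.** Perakis and Roels (2010) treat maximin revenue and minimax regret as separate criteria. Iancu and Trichakis (2014) show that a robust optimum can be needlessly poor away from the worst case, and they select a better robust optimum. In our instances no selection helps. Wang et al. (2026, Proposition 3) obtain a vanishing ratio for all policies when the benchmark sequence reacts to the policy. We use fixed sequences, where $1/2$ is attainable, so the failure is caused by robust optimality itself.

**Simultaneous guarantees.** The closest results concern other pairs of objectives. In budgeted allocation, a ratio of $1-\delta$ under random order limits the adversarial ratio to $O(\sqrt\delta)$ (Mirrokni et al. 2012). Mahdian et al. (2012) study policies that must earn a given fraction of the revenue of some advice. If that fraction is $1-\delta$, the best ratio in two-stage vertex-weighted matching is $2\sqrt\delta-\delta$ (Jin and Ma 2022). Lindermayr et al. (2026) study multiple stages. For fully online fractional matching, the guarantee of Choo et al. (2025) has order $\delta\ln(1/\delta)$.

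Using a robust policy as advice in these results gives ratios that decay polynomially in $\delta$. Advice must be matched on every sequence, whereas a maximin requirement concerns only its worst-case value. We exploit this difference to obtain inverse-logarithmic rates.

**Safe deviation from a baseline.** The idea of risking only what has already been gained comes from safe opponent exploitation (Ganzfried and Sandholm 2015) and conservative bandits (Wu et al. 2016). We also use the sales-vector description of logit choice (Gallego et al. 2015), randomized sub-assortments (Feng et al. 2024), and the standard analysis of greedy allocation. The additional difficulty here is that a sale need not be a gain, because the plan might have sold the same unit later.

## 2. Model Formulation

An instance has $H$ periods and finitely many products, with prices $r_i>0$ and integer inventories $c_i\ge1$. In period $h$, the adversary selects a type $b$ from a finite set $\mathcal B_h$. The firm observes $b$ and offers an assortment $a$ of in-stock products. The customer buys $i\in a$ with probability
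$$p_i(a,b)=\frac{w_{bi}}{1+\sum_{j\in a}w_{bj}},\qquad w_{bi}>0.$$
Both players may randomize and use the history. This is Example 1 of Wang et al. (2026) with type sets that do not depend on inventory, so every sequence $U=(b_1,\dots,b_H)\in\prod_h\mathcal B_h$ is admissible. The instance is *stationary* if $\mathcal B_h$ does not depend on $h$.

### 2.1. Robust revenue and competitive ratios

Let $J(\mu,\nu)$ be the expected revenue of policy $\mu$ against adversary $\nu$. Let $\mathrm{OPT}(U)=\max_\mu J(\mu,U)$, and define
$$\mathrm{Rev}(\mu)=\min_\nu J(\mu,\nu),\qquad V^*=\max_\mu\mathrm{Rev}(\mu),\qquad \mathrm{CR}(\mu)=\min_U\frac{J(\mu,U)}{\mathrm{OPT}(U)}.$$
We study
$$\Gamma_k(\delta)=\inf_{\text{instances with }\min_i c_i\ge k}\ \sup\big\{\mathrm{CR}(\mu):\mathrm{Rev}(\mu)\ge(1-\delta)V^*\big\}.$$
The policy may be designed for the instance, with no computational restriction.

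Let $X_b$ be the convex hull of the vectors $p(a,b)$ over all assortments. For a fixed sequence $U$ and an interval $I$ of periods, put
$$\mathrm{LP}(I)=\max\Big\{\sum_{h\in I}r\cdot z_h:\ z_h\in X_{b_h},\ \sum_{h\in I}z_h\le c\Big\}.$$
We write $\mathrm{LP}(U)$ when $I$ is the whole horizon. The next two lemmas are standard, and they also hold when some weights are zero. All proofs are in the appendices.

**Lemma 1 (Sales vectors).**

1. If $x\in X_b$ and $0\le x'\le x$, then $x'\in X_b$.
2. Whatever its stock, the firm can *post* any $x\in X_{b_h}$. This generates at most one *demand*, which is for product $i$ with probability $x_i$ and becomes a sale if $i$ is in stock.
3. $\mathrm{OPT}(U)\le\mathrm{LP}(U)$.

**Lemma 2 (Rounding).** Let $z_h\in X_{b_h}$ be determined by $b_1,\dots,b_h$, and put $F=\sum_ir_i\min\{c_i,\sum_hz_{hi}\}$. If $\min_ic_i\ge k$, some policy earns at least $(1-k^{-1/2})\mathbb E F$ against every adversary.

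**Remark 1 (Limiting weights).** Our examples use zero or infinite weights. Replace these by $\sigma$ and $1/\sigma$. As $\sigma\downarrow0$, all choice probabilities converge. A coupling over the $H$ periods shows that $J(\mu,\nu)$ converges uniformly in $(\mu,\nu)$, and hence so do all optimal values. A policy with relative loss $\delta$ in the perturbed instance has loss at most $\delta+o(1)$ in the limit instance. On each fixed instance, this changes our bounds by $o(1)$. They therefore also bound the infimum over instances with positive finite weights.

### 2.2. Robust optimality can destroy competitiveness

**Example 1 (Protecting every premium product).** There are $n$ premium products, each with $k$ units at price $1/k$. A basic product $0$ has $nk$ units at price $\epsilon/k$. A customer of type $S$ has infinite weights on $S$ and zero weights elsewhere, and so buys an offered product in $S$ whenever there is one.

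The horizon has $n+1$ blocks of $k$ periods. In block $j\le n$, the admissible types are $\{0\}$ and $\{0,j\}$. In the last block they are $\{1\},\dots,\{n\}$.

Selling premium product $j$ early displaces a basic sale. The adversary can then withdraw the other premium customers and request $j$ at the end. The firm must therefore protect all $n$ premium products, although the last block can use only one product's worth of stock.

**Proposition 1 (Two obstructions).** In Example 1, $V^*=1+n\epsilon$. If $\mathrm{Rev}(\mu)\ge(1-\delta)V^*$, then
$$\mathrm{CR}(\mu)\le\Big(\frac1n+\epsilon\Big)\Big(1+\delta\sum_{j=1}^{n-1}\epsilon^{-j}\Big).\tag{1}$$
If also $\epsilon=1/n$, then
$$\mathrm{CR}(\mu)\le\frac2n+2k\delta(n-1).\tag{2}$$
Bound (1) needs the revenue requirement only on fixed sequences.

## 3. A Probing Framework for Robust and Competitive Allocation

### 3.1. An equalizing plan

Scale prices so that $V^*=1$. By Wang et al. (2026, Remark 1), $V^*=V_1(c)$, where $V_{H+1}=0$ and
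$$V_h(s)=\min_{b\in\mathcal B_h}\ \max_{x\in X_b,\ \operatorname{supp}x\subseteq\operatorname{supp}s}\Big\{V_{h+1}(s)+\sum_{i:s_i>0}x_i\big[r_i+V_{h+1}(s-e_i)-V_{h+1}(s)\big]\Big\}.$$
For each type, the maximum is at least $V_h(s)$. The choice $x=0$ is available for every type and gives $V_{h+1}(s)\le V_h(s)$. By convexity, some feasible $x$ gives exactly $V_h(s)$.

The *plan* keeps a virtual inventory $\tilde s_h$, starting at $c$. In period $h$ it chooses such a vector $x_h$ and serves a demand drawn from $x_h$. Write $v_h=r\cdot x_h$, and let $M_h$ be its revenue before period $h$ plus $V_h(\tilde s_h)$.

Against every adversary, $M_h$ is a nonnegative martingale, even if the adversary sees all past random draws. The plan's total revenue $\tilde R=M_{H+1}$ therefore has mean one. To *follow the plan* is to post $x_h$ and use the resulting demand as the plan's demand.

### 3.2. Probing in phases

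Fix $\eta,\lambda\in(0,1]$, $g\ge2$, and $f\in[1/(\eta k),1]$. Put
$$\Lambda=16g/\eta,\qquad\kappa=(1+\eta)^3,\qquad f_j=fg^{j-1},\qquad m=\#\{j\ge1:f_j\le1/4\}.$$
The policy has phases $1,\dots,m+1$. Let $Y_i^j$ count the demands for product $i$ generated by probes in phase $j$. Put $Y_i=\sum_jY_i^j$ and $G_j=\sum_ir_iY_i^j$.

**Algorithm 1.** With probability $1-\lambda$, follow the plan throughout. Otherwise start in phase $j=1$ and do the following in each period $h$.

1. If $j\le m$, call product $i$ *open* when $Y_i^j<f_jc_i$. If $j=m+1$, call it open when $Y_i<c_i$. Other products are *closed*.
2. Let $y_h$ maximize $r\cdot y$ over $y\in X_{b_h}$ supported on open products. Put $u_h=r\cdot y_h$.
3. Call the period *active* if $\max_{l\le h}M_l\le1+\eta$. If it is active and $u_h>\Lambda v_h$, then *probe*: post $y_h$, and advance the plan with an independently simulated demand. Otherwise follow the plan.
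4. If $j\le m$ and $G_j\ge\kappa f_j$, phase $j$ is *complete*, and the next period starts phase $j+1$.

**Proposition 2 (Guarantees of probing).** Suppose $\min_ic_i\ge k$, and put $\delta_0=\lambda f/(2g)$. Algorithm 1 satisfies $\mathrm{Rev}(\mu)\ge(1-\delta_0)V^*$. For every $U$,
$$\frac{\mathrm{LP}(U)}{J(\mu,U)}\le\frac{\kappa m+32g/\eta^2}{1-\delta_0}+\frac4{\eta\lambda}.\tag{3}$$

Write $\ell(\delta)=\ln(1/\delta)/\ln\ln(1/\delta)$.

**Theorem 1 (The optimal trade-off).** For every $k\ge1$ and $0<\delta\le1/16$,
$$\frac1{64}\min\Big\{\sqrt{k\delta},\frac1{\ell(\delta)}\Big\}\ \le\ \Gamma_k(\delta)\ \le\ 4\min\Big\{\sqrt{k\delta},\frac1{\ell(\delta)}\Big\}.$$
In particular, $\Gamma_k(0)=0$. If $\delta\to0$ and $k\delta\,\ell(\delta)^2\to\infty$, then $\Gamma_k(\delta)=(1+o(1))/\ell(\delta)$.

**Why the caps can grow.** In phase $j$, no product gives up much more than a fraction $f_j$ of its stock. Since the plan is worth about one, these probes block at most about $f_j$ of its revenue. A complete phase sells more than that and secures a gain of order $\eta f_j$. Each unit of probe revenue displaces at most $1/\Lambda$ of current plan revenue, so this gain finances a phase $g$ times larger. Only the first phase is unfunded.

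**Why small inventories matter.** The first cap cannot be less than one unit. The remaining risk can be reduced only by raising $\Lambda$ or lowering $\lambda$. Doing both gives the square root.

### 3.3. Inventory information

Define $\Gamma_k^{\rm ob}$ as $\Gamma_k$, with $\mathrm{Rev}(\mu)$ replaced by $\min_UJ(\mu,U)$, including in the definition of $V^*$.

**Proposition 3 (Oblivious adversaries).** For every $k\ge1$ and $0<\delta\le1/16$,
$$\frac1{20\,\ell(\delta)}\le\Gamma_k^{\rm ob}(\delta)\le\frac4{\ell(\delta)}.$$

Against fixed sequences, selling a unit with small probability works like selling a small fraction of it. An adversary who observes inventory detects the sale and reacts.

### 3.4. Stationary type sets

Define $\Gamma_k^{\rm st}$ as $\Gamma_k$, with the infimum restricted to stationary instances. The adversary remains adaptive.

**Theorem 2 (Stationary instances).**

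(a) As $\delta\to0$, uniformly over $k\ge4/\delta^2$,
$$\Gamma_k^{\rm st}(\delta)=\frac{1+o(1)}{\log_2\ln(1/\delta)}.$$
The upper bound holds uniformly over all $k\ge1$. In particular, $\Gamma_k^{\rm st}(0)=0$.

(b) For $k\ge1$ and $0<\delta<1$, put $\bar k=k+\lceil\ln(1/\delta)\rceil$. Then $\Gamma_k^{\rm st}(\delta)\le32(k\bar k\delta)^{1/3}$.

Part (b) shows that the rate in (a) requires inventory that grows polynomially in $1/\delta$.

**Why stationarity helps.** A stationary instance has a fluid plan that uses at most $c_i/H$ units of product $i$ per period. After a fraction of order $f$ of the horizon, the firm knows which products the plan might still need almost in full. It can safely probe the others up to cap $f$. Before that time it can afford a threshold of order $1/f$. A phase with cap $f$ then risks only order $f^2$, so each cap can be roughly the square root of its predecessor.

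## 4. Operational Implications

**Insight 1: A robust certificate does not imply a good competitive ratio.** Taking $k=1$, $n=32$, and $\delta=0.001$ in (2) gives a ratio of at most $0.1245$. Inventory balancing has ratio at least $1/2$ on the same instance. The bound applies to every policy, so better training or a different network cannot avoid it.

**Insight 2: Inventory depth and type sets determine the concession needed.** Randomizing between a robust optimum and inventory balancing guarantees ratio $\gamma$ at a relative loss of order $\gamma$. For small $\gamma$, the necessary and sufficient losses are much lower.

| Setting | Relative loss in robust revenue |
|---|---|
| Adaptive adversary | $\Theta(\gamma^2/k)+\gamma^{\Theta(1/\gamma)}$ |
| Oblivious adversary | $\gamma^{\Theta(1/\gamma)}$ |
| Adaptive adversary, stationary types, large inventories | $\exp(-2^{(1+o(1))/\gamma})$ |

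## 5. Conclusion

Exact robust optimality is incompatible with any positive class-wide competitive guarantee in online assortment. We have determined the rate at which a guarantee returns as the robust requirement is relaxed. Algorithm 1 uses the exact value function and is not claimed to be efficient. Two gaps remain. The constant in the square-root regime is undetermined, and for stationary instances with fixed $k$, our bounds only place the exponent of $\delta$ between $1/3$ and $1/2$.

---

## EC.1. Proofs for Section 2

**Proof of Lemma 1.** Setting coordinate $i$ of $p(a,b)$ to zero gives $\beta\,p(a\setminus\{i\},b)$ for some $\beta\in[0,1]$. This vector is in $X_b$ because $p(\emptyset,b)=0$. Thus $X_b$ is closed under zeroing a coordinate, and convexity gives part 1.

For part 2, obtain $x'$ by zeroing the out-of-stock coordinates of $x$. Offer a random assortment with mean purchase vector $x'$. It needs no out-of-stock product, since any offered product of positive weight has positive purchase probability. If nothing is bought, record a demand for out-of-stock product $i$ with probability $x_i/(1-\sum_jx'_j)$.

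For part 3, the expected purchase vectors of any policy are feasible for $\mathrm{LP}(U)$. ∎

**Proof of Lemma 2.** By Lemma 1, we may truncate the $z_h$ online so that $\sum_hz_h\le c$, without changing $F$. Put $\beta=1/(2\sqrt k)$ and post $(1-\beta)z_h$.

Let $D_i$ be the total demand for $i$, and let $\bar D_i=(1-\beta)\sum_hz_{hi}$. The difference $D_i-\bar D_i$ is a sum of martingale differences, with mean zero and second moment at most $\mathbb E\bar D_i$. Since $\bar D_i\le c_i-\beta k$,
$$(D_i-c_i)_+\le(D_i-\bar D_i-\beta k)_+\le\frac{(D_i-\bar D_i)^2}{4\beta k}=\beta(D_i-\bar D_i)^2.$$
Hence $\mathbb E\min\{D_i,c_i\}\ge(1-\beta)\mathbb E\bar D_i$. Expected revenue is at least $(1-\beta)^2\mathbb EF\ge(1-k^{-1/2})\mathbb EF$. ∎

**Proof of Proposition 1.** Put $V=1+n\epsilon$. Selling only the basic product in the first $n$ blocks, and serving every customer in the last, earns $V$. No policy earns more if the first $n$ blocks contain only type $\{0\}$. Thus the optimal guarantee is $V$ against both adaptive and oblivious adversaries.

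*Fixed sequences.* Let $U_j$ use type $\{0,i\}$ throughout block $i$ for each $i\le j$, type $\{0\}$ in blocks $j+1,\dots,n$, and type $\{j\}$ in the last block. Selling product $i$ in block $i$ gives $\mathrm{OPT}(U_n)\ge n$.

Let $\phi_i$ be the expected fraction of product $i$ sold in block $i$. It is the same under every $U_j$ with $j\ge i$. Put $S_j=\sum_{i\le j}\phi_i$.

Under $U_j$, the premium products before $j$ earn $S_{j-1}$, and product $j$ earns at most one. Each premium sale in the first $n$ blocks displaces a basic sale. Therefore
$$(1-\delta)V\le J(\mu,U_j)\le S_{j-1}+1+\epsilon(n-S_j).$$
This gives $S_j\le(S_{j-1}+\delta V)/\epsilon$, so $S_{n-1}\le\delta V\sum_{j=1}^{n-1}\epsilon^{-j}$. Since $J(\mu,U_n)\le V+S_{n-1}$, bound (1) follows.

*An adaptive response.* Let $\epsilon=1/n$, so $V=2$. Let $\pi$ be the probability under $U_n$ of a premium sale in the first $n$ blocks.

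Consider the adversary who follows $U_n$ until the first such sale. If that sale is of product $j$, it sends $\{0\}$ until the end of block $n$ and then sends $\{j\}$. Revenue is at most $2-1/(nk)$ when such a sale occurs, and at most $2$ otherwise. Hence $\pi\le2\delta nk$.

Under $U_n$, revenue is at most $2$ without such a sale and is always at most $n+1$. Thus $J(\mu,U_n)\le2+(n-1)\pi$, which gives (2). ∎

## EC.2. Analysis of the Probing Framework

### EC.2.1. Revenue and benchmark bounds

**Proof of Proposition 2.** First condition on the initial draw selecting the probing branch. Let $R$ be its revenue and put $G=\sum_jG_j$. Let $N_i$ count the demands for $i$ in periods that follow the plan. Then $N_i\le c_i$ and $\sum_ir_iN_i\le\tilde R$.

Since $\eta f_jc_i\ge1$, for $j\le m$ we have
$$Y_i^j\le f_jc_i+1\le(1+\eta)f_jc_i.\tag{4}$$
Also $\sum_{j\le m}f_j\le1/2$. Together with the rule for phase $m+1$, this gives $Y_i\le c_i$. Since $R=\sum_ir_i\min\{c_i,N_i+Y_i\}$, we have $R\ge G$.

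*Accounting by phase.* Fix any adversary. Because $(c_i-N_i)(c_i-Y_i)\ge0$,
$$\min\{c_i,N_i+Y_i\}\ge N_i+Y_i(1-N_i/c_i).$$
The decision to probe precedes the period's demands. Hence $\mathbb E\sum_{h\text{ probe}}u_h=\mathbb EG$, and
$$\mathbb E\sum_ir_iN_i=\mathbb E\tilde R-\mathbb E\sum_{h\text{ probe}}v_h\ge\mathbb E\tilde R-\mathbb EG/\Lambda.$$
Consequently,
$$\mathbb ER\ge\mathbb E\tilde R+\sum_{j=1}^{m+1}\mathbb EZ_j,\qquad Z_j=\sum_ir_iY_i^j\Big(1-\frac{N_i}{c_i}\Big)-\frac{G_j}\Lambda.\tag{5}$$

Let $C_j$ be the event that phase $j$ is completed, and let $C_0$ be the sure event. A phase is completed only by a probe in an active period $h$. Condition on the history, the type, and that probe's demand. The plan's demand in period $h$ is independent of the probe, so $\tilde R$ has conditional mean $M_h\le1+\eta$. Summing over $h$, and using $\mathbb E\tilde R=1$ for $j=0$, gives
$$\mathbb E[\tilde R\,\mathbf 1_{C_j}]\le(1+\eta)\Pr(C_j),\qquad0\le j\le m.\tag{6}$$

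Put $d_j=8f_j/\Lambda$, so $d_{j+1}=\eta f_j/2$. For $j\le m$ there are three cases.

- Outside $C_{j-1}$, we have $Z_j=0$.
- On $C_{j-1}\setminus C_j$, we have $G_j<\kappa f_j\le8f_j$, so $Z_j\ge-d_j$.
- On $C_j$, bound (4) gives $Z_j\ge\kappa f_j(1-1/\Lambda)-(1+\eta)f_j\tilde R$.

Moreover,
$$\kappa(1-1/\Lambda)-(1+\eta)^2=(1+\eta)^2\big[\eta-(1+\eta)/\Lambda\big]\ge\eta/2.$$
Applying (6) yields
$$\mathbb EZ_j\ge d_{j+1}\Pr(C_j)-d_j\Pr(C_{j-1}),\qquad j\le m.$$

In the last phase, $Y_i^{m+1}\le c_i$ gives
$$Z_{m+1}\ge(G_{m+1}-\tilde R)_+-G_{m+1}/\Lambda\ge-\tilde R/\Lambda.\tag{7}$$
Also $Z_{m+1}=0$ outside $C_m$. By (6) and $f_{m+1}>1/4$,
$$\mathbb EZ_{m+1}\ge-2\Pr(C_m)/\Lambda\ge-d_{m+1}\Pr(C_m).$$
These bounds telescope in (5), giving $\mathbb ER\ge1-d_1\ge1-f/(2g)$. The other branch has expected revenue one. This proves $\mathrm{Rev}(\mu)\ge1-\delta_0$.

*The benchmark.* Fix $U$. Call $\sum_{i\in K}r_ic_i$ the *stock value* of a set $K$.

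The closed set grows within each phase. At the start of every period of phase $j\le m$, we have $G_j<\kappa f_j$, and each closed product has $Y_i^j\ge f_jc_i$. The products closed during that phase thus have stock value at most $\kappa$. Those closed during phase $m+1$ have stock value at most $G$.

Take an optimal solution $(z_h)$ of $\mathrm{LP}(I)$. By Lemma 1, the open coordinates of $z_h$ earn at most $u_h$. The closed coordinates, summed over $h$, earn at most the stock value of the products ever closed. Thus, on every path,
$$\mathrm{LP}(I)\le\kappa m+G+\sum_{h\in I}u_h.\tag{8}$$
An active period without a probe has $u_h\le\Lambda v_h$, so
$$\mathbb E\sum_{h\in I,\ h\text{ active}}u_h\le\mathbb EG+\Lambda\sum_{h\in I}\mathbb Ev_h.\tag{9}$$

Let $A$ be the event that every period is active. The maximal inequality for the nonnegative martingale $M_h$ gives $\Pr(A)\ge1-1/(1+\eta)\ge\eta/2$. Apply (8) on $A$ with $I$ the whole horizon, and use (9) and $G\le R$:
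$$\Pr(A)\big(\mathrm{LP}(U)-\kappa m\big)\le2\,\mathbb ER+\Lambda.$$
Therefore
$$\mathrm{LP}(U)\le\kappa m+32g/\eta^2+(4/\eta)\mathbb ER.$$
The full policy has $J(\mu,U)\ge1-\delta_0$ and $J(\mu,U)\ge\lambda\,\mathbb ER$. Dividing by $J(\mu,U)$ proves (3). ∎

### EC.2.2. The optimal trade-off

**Proof of Theorem 1.** Write $L=\ln(1/\delta)>e$ and $\ell=L/\ln L$. Then $e\le\ell\le L$ and $\ln\ell\ge\frac12\ln L$.

*Upper bounds.* In (2), take $n=\lceil(k\delta)^{-1/2}\rceil$. Each of its two terms is at most $2\sqrt{k\delta}$.

In (1), take $n=\lfloor\ell\rfloor$ and $\epsilon=1/L$. Since $L^n\le1/\delta$, we have $\delta\sum_{j=1}^{n-1}L^j\le1/(L-1)$. Hence
$$\Gamma_k(\delta)\le\Big(\frac1{\lfloor\ell\rfloor}+\frac1L\Big)\frac L{L-1}.$$
The right side is $(1+o(1))/\ell$. It is also at most $4/\ell$, because $\ell/\lfloor\ell\rfloor\le3/2$ and $L/(L-1)\le8/5$. Monotonicity in $\delta$ gives $\Gamma_k(0)=0$.

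*Lower bound.* In Proposition 2, take
$$\eta=1,\qquad g=\max\{\ell,(k\delta)^{-1/2}\},\qquad\lambda=1/g,\qquad f=\max\{1/k,\delta\}.$$
Then $\delta_0=f/(2g^2)\le\delta$ and $m\le1+L/\ln g\le1+2\ell\le3g$. The right side of (3) is at most $\frac{16}{15}(24g+32g)+4g\le64g$.

*Leading constant.* Suppose $\delta\to0$ and $k\delta\ell^2\to\infty$, which forces $k\to\infty$. Fix $\eta$ and take
$$g=\max\{\ell/\ln L,(\eta k\delta)^{-1/2}\},\qquad\lambda=1/g,\qquad f=\max\{1/(\eta k),\delta\}.$$
These parameters are eventually admissible. They give $\delta_0\le\delta$, $g=o(\ell)$, and $m\le1+L/\ln g\le(1+o(1))\ell$. The right side of (3) is at most $((1+\eta)^3+o(1))\ell$. Let $\eta\downarrow0$. ∎

### EC.2.3. Oblivious adversaries

**Proof of Proposition 3.** The upper bound follows from (1) as above.

For the lower bound, scale the optimal oblivious guarantee to one. Let the plan now simulate a policy attaining that guarantee. On a fixed sequence, $\bar v_h=\mathbb Ev_h$ depends only on $b_1,\dots,b_h$, and $\tilde J=\sum_h\bar v_h\ge1$.

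Put $\Lambda=\ell(\delta)$ and $n=\lfloor2\Lambda\rfloor$, so $\Lambda^{-n-1}\le\delta$. Set $\tau_1=1$. For $j\le n$, let $\tau_{j+1}$ be the first $h\ge\tau_j$ with
$$\mathrm{LP}([\tau_j,h])\ge4+\Lambda\sum_{l=\tau_j}^h\bar v_l,$$
or $H+1$ if there is none. The firm can recognize each $\tau_j$ upon seeing that period's type.

For $j\le n+1$, policy $\mu_j$ follows the plan before $\tau_j$. From then on it runs the last phase of Algorithm 1, with threshold $\Lambda$ and every period declared active. Write $J_j=J(\mu_j,U)$.

The derivations of (5) and (7)–(9) did not use the martingale $M_h$. They apply with $m=0$ and give
$$J_j\ge(1-1/\Lambda)\tilde J,\qquad \mathrm{LP}([\tau_j,h])\le2J_j+\Lambda\sum_{l=\tau_j}^h\bar v_l.\tag{10}$$
Thus $J_j\ge2$ if $\tau_{j+1}\le H$. Also $J_j=\tilde J\ge1$ if $\tau_j=H+1$.

Choose $\mu_j$ with probability $\pi_j$ proportional to $\Lambda^j$, and let $J=\sum_j\pi_jJ_j$. Only the last index $j$ with $\tau_j\le H$ can have $J_j<1$, and its weighted shortfall is at most $\pi_j/\Lambda$. If $j\ge2$, this equals $\pi_{j-1}$ and is covered by $J_{j-1}\ge2$. If $j=1$, it is at most $\Lambda^{-n-1}$. Hence $J\ge1-\delta$.

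Finally, $\mathrm{LP}$ is subadditive over disjoint intervals. Apply the minimality of $\tau_{j+1}$ to $[\tau_j,\tau_{j+1}-1]$, and (10) to $[\tau_{n+1},H]$. This gives
$$\mathrm{LP}(U)\le4n+\Lambda\tilde J+2J_{n+1}.$$
Since $J\ge\tilde J/2\ge1/2$ and $\pi_{n+1}\ge1/2$, the right side is at most $(8n+2\Lambda+4)J\le20\Lambda J$. ∎

## EC.3. Analysis of Stationary Instances

### EC.3.1. Hard instances

Both upper bounds in Theorem 2 use the following family. Fix $\epsilon>0$ and numbers $q_j\in(0,1/4]$. Put $\theta=\epsilon/H$ and $W_j=1/q_j-2$. For $j=1,\dots,n$:

- Premium product $j$ has inventory $c_j$ and price $\theta+1/c_j$.
- Basic product $j'$ has inventory $H$ and price $\theta(1+W_j)/W_j$.
- Type $j$ has weight $1$ on product $j$, weight $W_j$ on product $j'$, and weight zero elsewhere.

Call a sale of $j$ *fast* if $j'$ was not offered, and *slow* otherwise. Against type $j$, the relevant offers perform as follows.

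| Offer | Probability of a premium sale | Expected revenue |
|---|---|---|
| $\{j'\}$ | $0$ | $\theta$ |
| $\{j,j'\}$ | $q_j$ | $\theta+q_j/c_j$ |
| $\{j\}$ | $1/2$ | $\theta+1/(2c_j)-\theta/2$ |
| $\emptyset$ | $0$ | $0$ |

Summing over periods gives
$$J(\mu,\nu)\le\epsilon+\sum_j\frac{\mathbb E[\text{sales of }j]}{c_j}-\theta\,\mathbb E[\text{fast sales}].\tag{11}$$
Equality holds if the arriving type's basic product is always offered.

Let block $j$ consist of $2c_j$ customers of type $j$. Let $U_j$ consist of blocks $1,\dots,j$, followed by type $j$ until period $H$.

**Proof of the upper bound in Theorem 2(a).** Fix a rational $\epsilon\le1/4$ and put
$$q_j=\frac8\epsilon\Big(\frac{\epsilon^2}8\Big)^{2^{n-j}},\qquad0\le j\le n.$$
Then $q_n=\epsilon$ and $q_{j-1}=\epsilon q_j^2/8\le q_j/4$. Choose $H$ so that each $c_j=Hq_j$, $j\ge1$, is an integer and $c_1\ge\max\{k,q_0^{-2}\}$. The blocks fit because $2\sum_jc_j\le4\epsilon H\le H$.

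Apply Lemma 2 to the vectors $p(\{j,j'\},j)$. They are at most $c/H$ coordinatewise and earn $(1+\epsilon)/H$ per period. Thus $V^*\ge(1-q_0)(1+\epsilon)$. Applying the lemma to the offer $\{j\}$ in block $j$ gives $\mathrm{OPT}(U_n)\ge(1-q_0)n$.

Suppose $\delta<q_0$ and $\mathrm{Rev}(\mu)\ge(1-\delta)V^*$. Then $\mathrm{Rev}(\mu)\ge1+\epsilon-4q_0$. Let $\phi_j$ be the expected fraction of product $j$ sold in block $j$, and put $S_j=\sum_{i\le j}\phi_i$.

Block $j$ has at most $2c_jq_j$ slow sales in expectation, and hence at least $c_j(\phi_j-2q_j)$ fast sales in expectation. By (11),
$$1+\epsilon-4q_0\le J(\mu,U_j)\le1+\epsilon+S_{j-1}-\epsilon q_j(\phi_j-2q_j).$$
If $S_{j-1}\le4q_{j-1}$, it follows that
$$\phi_j\le2q_j+\frac{8q_{j-1}}{\epsilon q_j}=3q_j,$$
so $S_j\le4q_j$. Since $S_0=0$, this holds for all $j$.

Now (11) gives $J(\mu,U_n)\le1+\epsilon+4q_{n-1}\le1+2\epsilon$. Therefore
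$$\mathrm{CR}(\mu)\le\frac{1+2\epsilon}{(1-\epsilon)n}.$$
The condition $\delta<q_0$ permits $n=\log_2\ln(1/\delta)-O_\epsilon(1)$. Let $\delta\to0$ and then $\epsilon\to0$. ∎

**Proof of Theorem 2(b).** Take $\epsilon=1$, $c_j=k$, $q_j=q=1/(4n^2k)$, and $H=2\bar k/q=8n^2k\bar k$.

Suppose the firm always offers $j'$ to type $j$, together with $j$ when it is in stock. Until $k$ premium units have been sold in total, each period yields a premium sale with probability $q$. For $B\sim\mathrm{Bin}(H,q)$,
$$\Pr(B<k)\le e^k\,\mathbb Ee^{-B}\le e^{k-Hq/2}\le\delta.$$
The equality case of (11) gives $V^*\ge2-\delta$. A policy meeting the robust requirement thus has $\mathrm{Rev}(\mu)\ge2-3\delta$.

Let $\pi$ be the probability under $U_n$ that a premium sale occurs and the first one is fast. Consider the adversary who follows $U_n$ until the first premium sale and then repeats that customer's type. It allows at most $k$ premium sales. By (11), expected revenue is at most $2-\pi/H$, so $\pi\le3\delta H$.

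Under $U_n$, a premium sale occurs within the blocks with probability at most $\pi+2nkq$. Without one, only premium product $n$ can be sold. Hence
$$J(\mu,U_n)\le2+n(3\delta H+2nkq)=\tfrac52+24n^3k\bar k\delta.$$
Offering $\{j\}$ in the first $k$ periods of block $j$ gives $\mathrm{OPT}(U_n)\ge n/2$.

With $\xi=(k\bar k\delta)^{1/3}$, we obtain $\mathrm{CR}(\mu)\le5/n+48n^2\xi^3$. If $\xi\le1/4$, the choice $n=\lceil1/(4\xi)\rceil\le1/(2\xi)$ makes this at most $32\xi$. Otherwise the claim is trivial. ∎

### EC.3.2. A matching policy

**Proof of the lower bound in Theorem 2(a).** Scale prices so that $\min_b\mathrm{LP}(b,\dots,b)=1$. Then $V^*\le1$. Averaging an optimal solution over periods and scaling it down gives, for each type, a vector $x^b\in X_b$ with
$$x^b\le c/H,\qquad r\cdot x^b=1/H.$$

*Fluid notation.* Let period $h$ occupy $[(h-1)/H,h/H)$. Using $x\in X_{b_h}$ demands product $i$ at rate $Hx_i/c_i$, measured as a fraction of its inventory. Put $\omega_i=r_ic_i$ and $\omega(K)=\sum_{i\in K}\omega_i$.

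The plan uses $x^{b_h}$. Let $A_i(t)$ be its cumulative fraction of product $i$, whether or not the firm follows it. Each $A_i$ increases at rate at most one, and $\sum_i\omega_iA_i(t)=t$.

Fix $\eta\in(0,1/2]$ and put $m=\lceil\log_2\log_2(2/\delta)\rceil$ and $\Lambda=48/\eta^4$. For $1\le j\le m$, define
$$f_j=\frac{\eta^3}{12}\,2^{-2^{m-j}},\qquad t_j=\frac{2f_j}\eta,\qquad K_j=\{i:A_i(t_j)>(1-\eta)t_j\}.$$
The set $K_j$ is known at time $t_j<1$. We have $\sum_{l\le j}f_l\le2f_j$, and
$$\omega(K_j)\le\frac1{1-\eta}\le1+2\eta,\qquad A_i(1)\le1-2f_j\quad\text{for }i\notin K_j.\tag{12}$$

*The policy.* Let $Y_i^j$ be the fraction of product $i$ demanded by probes in phase $j$. Put
$$Y_i=\sum_jY_i^j,\qquad G_j=\sum_i\omega_iY_i^j,\qquad G=\sum_jG_j,\qquad G'_j=\sum_{i\notin K_j}\omega_iY_i^j.$$
Let $u(t)$ be the highest revenue rate available from open products. The firm probes with a maximizing vector when $u(t)$ exceeds the threshold below, and otherwise follows the plan. Phase 1 starts at time zero, and each later phase starts when its predecessor is complete.

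| Phase and time | Product $i$ is open if | Threshold | Complete as soon as |
|---|---|---|---|
| $j\le m$, $t<t_j$ | $Y_i^j<f_j$ | $\eta/t_j$ | $G_j\ge(1+3\eta)f_j$ |
| $j\le m$, $t\ge t_j$ | $Y_i^j<f_j$ and $i\notin K_j$ | $2$ | $G'_j\ge\eta f_j$ |
| $m+1$ | $Y_i<1$ | $\Lambda$ | never |

The control changes only when a period or phase starts, a product closes, or time reaches some $t_j$. There are finitely many such events. The average control $z_h$ over period $h$ therefore lies in $X_{b_h}$ and is determined by $b_1,\dots,b_h$.

Let $N_i\le A_i(1)$ be the fraction of product $i$ demanded while following the plan. The fluid revenue of Lemma 2 is $F=\sum_i\omega_i\min\{1,N_i+Y_i\}$. Since $Y_i\le1$, we have $F\ge G$.

*Robust revenue.* Every complete phase has $G'_j\ge\eta f_j$. For completion before $t_j$, this follows from $G'_j\ge G_j-f_j\,\omega(K_j)$ and (12).

For a product $i$, sum $Y_i^j$ over the phases $j\le m$ with $i\notin K_j$. If $l$ is the last such phase, the sum is at most $2f_l\le1-N_i$ by (12). Writing $T$ for the total time spent probing, we conclude that
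$$F\ge\sum_i\omega_iN_i+\sum_{j\le m}G'_j=1-T+\sum_{j\le m}G'_j.$$

In phase $j\le m$, the time spent probing before $t_j$ is at most
$$(1+3\eta)f_j\,t_j/\eta\le6f_j^2/\eta^2=:d_j.$$
The time spent probing after $t_j$ is at most $G'_j/2$.

If $G_{m+1}\ge1$, then $F\ge1$. Otherwise the last phase probes for time at most $d_{m+1}:=1/\Lambda$, and
$$F\ge1+\frac12\sum_{j\le m}G'_j-\sum_{j\text{ started}}d_j.$$
The parameters satisfy $d_{j+1}=\eta f_j/2$ for every $j\le m$. Each complete phase therefore pays for its successor. In either case, on every sequence,
$$F\ge1-d_1\ge1-2^{-2^m}\ge1-\delta/2.$$

*The benchmark.* The products closed during a phase $j\le m$ have stock value at most $1+3\eta$. If the phase spends no time after $t_j$, this follows from $G_j\le(1+3\eta)f_j$. Otherwise $G'_j\le\eta f_j$ by continuity. The capped products outside $K_j$ then have stock value at most $\eta$, and (12) gives the claim. Products closed in the last phase have stock value at most $G$.

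The integral of $u(t)$ over probing times is $G$. Its integral over non-probing times before $t_j$ in phase $j$ is at most $\eta$. At all remaining times, $u(t)\le\Lambda$. Splitting an optimal solution into open and closed coordinates, as in (8), gives
$$\mathrm{LP}(U)\le(1+3\eta)m+G+\int_0^1u(t)\,dt\le(1+4\eta)m+\Lambda+2F.$$

For $k\ge4/\delta^2$, Lemma 2 retains at least a fraction $1-\delta/2$ of the fluid revenue. The resulting policy has $\mathrm{Rev}(\mu)\ge1-\delta\ge(1-\delta)V^*$ and
$$\frac1{\mathrm{CR}(\mu)}\le\frac{(1+4\eta)m+48/\eta^4+2}{1-\delta}.$$
Since $m=\log_2\ln(1/\delta)+O(1)$, letting $\delta\to0$ and then $\eta\to0$ completes the proof. ∎
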